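\documentclass[smallextended]{svjour3}
\def\makeheadbox{\relax}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\req}[1]{Eq.\,(\ref{#1})}

\begin{document}

\title{Distributionally Robust Variance: Tight Bounds on the Number of Dual Variables for Strictly Convex $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds on the Number of Dual Variables}
\institute{}
\maketitle

\begin{abstract}
The worst-case variance over an $f$-divergence neighborhood is the value of a convex program in three variables. We determine how many variables are needed, for every strictly convex $f$ and every positive radius below the supremum of the finite values of the divergence. We allow exact formulas that minimize an arbitrary function of finitely many expectations under the baseline model, and we count the variables that enter the integrands. The integrands must be locally Lipschitz in these variables, and the minimum must be attained when the known program has an interior solution. Three variables are then necessary, however many expectations are used, unless the Legendre transform $f^*(y)$ is an exponential polynomial in $y$, or in $\log|y-y_0|$ on each side of a point $y_0$. In those cases two variables are necessary and sufficient, and we find the least number of expectations. It equals one only for relative entropy and the $\alpha$-divergences. The Jensen--Shannon, Jeffreys and triangular divergences require all three variables. We obtain the corresponding result for expected values with a concave penalty on any number of means.
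\end{abstract}

\section{Introduction}

In distributionally robust optimization (DRO) and uncertainty quantification, one replaces a baseline model $P$ by a neighborhood of models and computes the largest value that a functional takes on it. For $f$-divergence neighborhoods, a broad class of such problems is
\begin{flalign}\label{eq:primal}
\text{{\bf (P)}}&\hspace{1.6cm} V(P)=\sup_{Q:D_f(Q,P)\leq\eta}\{E_Q[\psi]-g(E_Q[\phi])\}\,,&
\end{flalign}
where $\phi=(\phi_1,\dots,\phi_k)$ and $g:\R^k\to\R$ is convex. The case $k=0$ is a worst-case expected value. The case $k=1$, $\psi=\rho+\phi^2$, $g(z)=z^2$ is the worst case of $E_Q[\rho]+\Var_Q[\phi]$. Under the assumptions recalled in Appendix \ref{app:dual}, Birrell \cite{Birrell} proved that $V(P)$ is the infimum, over $\xi=(\lambda,\beta,\nu)\in(0,\infty)\times\R\times\R^k$, of the convex function
\begin{align}\label{eq:dual}
J(\xi,P)=g^*(\nu)+\beta+\eta\lambda+\lambda E_P[f^*(q_\xi)]\,,\qquad q_\xi=\frac{\psi-\nu\cdot\phi-\beta}{\lambda}\,.
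\end{align}
This extends the two-variable dual for expected values \cite{Javid,BenTal,Shapiro}. Related duals for optimized certainty equivalents appear in \cite[Section 5.4]{Kuhn}.

All $k+2$ variables in \eqref{eq:dual} occur inside the expectation, so changing any of them calls for a new integration. For some divergences one variable can be taken outside and eliminated. This is done in \cite{Birrell} for relative entropy and for the $\alpha$-divergences with $\alpha\in(0,1)$, and in \cite{Duchi} for expected values with $\alpha>1$. Similar eliminations for minimum-divergence problems are given in \cite{Shekhar}. These computations leave open whether other divergences admit a reduction, and whether a formula of a different shape could save more than one variable.

We answer both questions for exact formulas of the form
\begin{flalign}\label{eq:formula}
\text{{\bf (F)}}&\hspace{1cm} V(P)=\min_{\theta\in\Theta\subset\R^d}G\big(\theta,E_P[L_{\theta,1}],\dots,E_P[L_{\theta,m}]\big)\,.&
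\end{flalign}
Here $G$ is arbitrary, the integrands are locally Lipschitz in $\theta$, and neither depends on $P$; see Definition \ref{def:formula}. To each strictly convex $f$ we attach a rank $r(f)\in\{1,2,\dots,\infty\}$, which is read off from $f^*$. For positive radii below the supremum of the finite values of $D_f$, we prove that a formula \eqref{eq:formula} exists if and only if
\begin{align}\label{eq:preview}
d\geq k+2\,,\qquad\text{or}\qquad d=k+1\ \text{ and }\ m\geq r(f)\,.
\end{align}
This holds for the variance of a single real random variable, where $k=1$. It also holds for every $k$ and $g$ allowed in \cite{Birrell}, when $\psi,\phi_1,\dots,\phi_k$ are separate coordinates. The precise statement is Theorem \ref{thm:main}, and Table \ref{tab:ranks} lists its consequences for standard divergences. The theorem does not address approximate formulas, or divergences such as total variation for which $f$ is not strictly convex.

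\begin{table}[ht]
\caption{The least number of variables in a formula \eqref{eq:formula} for the worst-case variance. When it is two, the least number of expectations in a two-variable formula is $r(f)$. Each $f$ is defined on $(0,\infty)$.}\label{tab:ranks}
\centering
\begin{tabular}{llcc}
\hline
Divergence & Generator & $r(f)$ & Variables\\
\hline
Relative entropy, $\alpha$-divergences & $f''(t)=ct^{\alpha-2}$ & $1$ & $2$\\
$\chi^\alpha$, $\alpha=2,\frac43,\frac65,\frac87,\dots$ & $|t-1|^\alpha$ & $1/(\alpha-1)$ & $2$\\
$\chi^\alpha$, all other $\alpha>1$ & $|t-1|^\alpha$ & $\infty$ & $3$\\
Jensen--Shannon & $t\log t-(t+1)\log\frac{t+1}{2}$ & $\infty$ & $3$\\
Jeffreys & $(t-1)\log t$ & $\infty$ & $3$\\
Triangular & $(t-1)^2/(t+1)$ & $\infty$ & $3$\\
\hline
\end{tabular}
\end{table}

The closest lower bounds that we know of come from elicitation complexity; see \cite{FK,FFW} for Bayes risks and \cite{Jia} for central moments. They bound the dimension of a report that minimizes a single expected loss, so their objective is linear in $P$. The objective in \eqref{eq:formula} is nonlinear in $P$ and contains arbitrarily many expectations. This is what makes the answer depend on $f$. Our Lemma \ref{lemma:envelope} borrows from that literature the idea of moving $P$ while holding finitely many expectations fixed.

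\subsection{A Formal Argument}

The following heuristic explains \eqref{eq:preview}. By the envelope theorem and \req{eq:dual}, the derivative of $V$ with respect to $P$ is $\lambda f^*(q_\xi)$, up to a constant, where $\xi$ is optimal. By \eqref{eq:formula}, it is also a linear combination of the $L_{\theta,i}$. Thus
\begin{align}\label{eq:W}
f^*(q_\xi)\in W_\theta\equiv\spn\{1,L_{\theta,1},\dots,L_{\theta,m}\}\,.
\end{align}
As $P$ varies, $\xi$ fills an open subset of $\R^{k+2}$. If $d<k+2$, some $W_\theta$ should therefore contain $f^*(q_\xi)$ along a whole curve of $\xi$. If only $\beta$ changes along this curve, then translates of $f^*$ span a finite-dimensional space. This is the Levi-Civita functional equation, whose solutions are exponential polynomials; see \cite{Shulman}.

A proof has to overcome three difficulties. The optimal $\theta$ need not depend regularly on $\xi$, or even be a function of it. The function $f^*$ is only known to be $C^1$. Finally, the curve need not be the orbit of a group of affine maps acting on the argument of $f^*$. For instance, the compositions of the entire function $\cosh\sqrt y$ with the quadratics $(x-t)^2$ span a two-dimensional space. Lemma \ref{lemma:fiber} produces the curve, and we use it twice, first to show that $f^*$ is piecewise analytic. Lemma \ref{lemma:rigid} shows that curves like the one in this example are confined to an exceptional set of quadratics.

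\subsection{Background on $f$-Divergences}

Let $0\leq a<1<b\leq\infty$, and let $f:(a,b)\to\R$ be convex with $f(1)=0$. We extend $f$ by its limits at finite endpoints and by $+\infty$ outside $[a,b]$. We set $D_f(Q,P)=E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q,P)=\infty$ otherwise. Throughout, $f$ is \emph{strictly convex} on $(a,b)$. We write $A^o$ for the interior of a set $A$.

Let $u=f^*$ be the Legendre transform, and let $I=(-\infty,y_\infty)$ be the interior of its domain. The function $u$ is nondecreasing and $u(y)\geq y$. By strict convexity (see \cite[Theorems 23.5 and 26.3]{Rockafellar}), $u$ is $C^1$ on $I$ and
\begin{align}
&(a,b)\subset u'(I)\subset[a,b]\,,\qquad f(u'(y))=yu'(y)-u(y)\,,\label{eq:legendre}\\
&u'(y)\to\infty\ \text{ as }y\nearrow y_\infty\,,\quad\text{if }y_\infty<\infty\,.\label{eq:steep}
\end{align}
Since $u'$ is nonconstant and bounded near $-\infty$, $u$ is not a polynomial on $I$.

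The supremum of the finite values of $D_f$ is
\begin{align}\label{eq:etaf}
\eta_f=\sup_{a<s<1<t<b}\frac{(t-1)f(s)+(1-s)f(t)}{t-s}\in(0,\infty]\,.
\end{align}
If $\eta\geq\eta_f$, the neighborhood is $\{Q\ll P:a\leq dQ/dP\leq b\}$ and the values of $f$ play no role. We therefore take $0<\eta<\eta_f$.

\section{Tight Bounds on the Number of Variables}

We study two instances of \eqref{eq:primal}.
\begin{description}
\item[{\bf (MV)}] $\Omega=\R$, $k=1$, $\phi(x)=x$, $\psi(x)=x^2+\kappa x$ with $\kappa\in\R$ fixed, and $g(z)=z^2$. The objective is $\kappa E_Q[x]+\Var_Q[x]$, and $\kappa=0$ is allowed.
\item[{\bf (GEN)}] $\Omega=\R^{k+1}$ with $k\geq0$, the functions $\psi,\phi_1,\dots,\phi_k$ are the coordinates, and $g$ is any function allowed in Theorem \ref{thm:dual}. If $k=0$ then $g=g^*=0$.
\end{description}
Let $K\subset\Omega$ be a convex body, that is, a compact convex set with nonempty interior. We call a probability measure $P$ on $K$ \emph{regular} if its Lebesgue density on $K$ lies between two positive constants and $J(\cdot,P)$ has a minimizer $\xi$ with $q_\xi(K)\subset I$. A competing formula is only required to work for these baselines.

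\begin{definition}\label{def:formula}
Let $d\geq0$ and $m\geq1$ be integers. A \emph{$(d,m)$-formula on $K$} consists of a set $\Theta\subset\R^d$, a locally Lipschitz map $\Theta\to L^1(K)^m$, $\theta\mapsto L_\theta$, and a function $G:\Theta\times\R^m\to[-\infty,\infty]$, such that \eqref{eq:formula} holds, with the minimum attained, for every regular $P$ on $K$.
\end{definition}

All of these data may depend on $K$, $f$, $\eta$ and the instance.

\begin{definition}
An \emph{affine flow} is either the group of translations $\tau_t(y)=y+t$, or the group of dilations $\tau_t(y)=y_0+e^t(y-y_0)$ about some $y_0\in\R$. The \emph{rank} of $f$ is
\begin{align}
r(f)=\min_\tau\ \dim\spn\{1,\ u\circ\tau_t:t\in\R\}-1\in\{1,2,\dots,\infty\}\,.
\end{align}
The minimum is over affine flows with $\tau_t(I)=I$, and the span consists of functions on $I$.
\end{definition}

\begin{theorem}\label{thm:main}
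Suppose:
\begin{enumerate}[label=\roman*.]
\item $f$ is strictly convex on $(a,b)$, with $a\geq0$ and $f(1)=0$.
\item $0<\eta<\eta_f$.
\item $V$ is the value function of (MV) or of (GEN).
\end{enumerate}
Then there is a convex body $K_0\subset\Omega$ such that, for all $d\geq0$ and $m\geq1$, the following are equivalent:
\begin{enumerate}
\item There is a $(d,m)$-formula on $K_0$.
\item On every convex body there is a $(d,m)$-formula whose objective is convex in $\theta$.
\item Either $d\geq k+2$, or $d=k+1$ and $m\geq r(f)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $G$ is arbitrary, optimization over variables that do not enter the integrands is free of charge. Formulas in which $\theta$ is found by solving equations $\Psi(\theta,E_P[L_\theta])=0$ are also covered: put $G=\infty$ wherever the equations fail.

Neither of the two restrictions in Definition \ref{def:formula} can simply be dropped. If $L$ only had to be continuous, composing \eqref{eq:dual} with a space-filling curve would give $d=1$. If the minimum did not have to be attained, a smooth curve with dense image would do the same.
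\end{remark}

The lower bound is proved in Section \ref{sec:proof}. In the rest of this section we construct the reduced formulas and compute the ranks in Table \ref{tab:ranks}.

\subsection{Reduced Formulas: Finite Rank}

An exponential polynomial in $y$ is a finite sum of terms $cy^je^{\mu y}$, with $c,\mu\in\CC$ and integers $j\geq0$. Suppose that $r=r(f)$ is finite and is attained by $\tau$. Composition with $\tau_t$ is a continuous one-parameter group of linear maps of $\mathcal W=\spn\{1,u\circ\tau_t:t\in\R\}$, and hence a matrix exponential. Choose a basis $1,u\circ\tau_{t_1},\dots,u\circ\tau_{t_r}$ of $\mathcal W$. Then
\begin{align}\label{eq:addition}
u\circ\tau_t=c_0(t)+\sum_{i=1}^rc_i(t)\,u\circ\tau_{t_i}\quad\text{on }I\,,
\end{align}
where the $c_i$ are exponential polynomials.

\begin{proposition}\label{prop:finite}
The rank $r(f)$ is finite if and only if $u$ is an exponential polynomial on $I$, or there is $y_0\in\R$ such that $u$ is an exponential polynomial in $\log|y-y_0|$ on each component of $I\setminus\{y_0\}$. In the first case $I=\R$, and in the second $y_\infty\in\{y_0,\infty\}$.
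\end{proposition}
\begin{proof}
For necessity, evaluate \eqref{eq:addition} at one point of each nontrivial orbit of $\tau$ in $I$. Conversely, if $u$ has one of these forms then \eqref{eq:steep} gives the assertion about $I$. The corresponding flow therefore preserves $I$. The rank is finite because the translates of an exponential polynomial span a finite-dimensional space.
\qed
\end{proof}

We now change coordinates from $\xi$ to $(\theta,t)$ so that $q_\xi=\tau_t\circ p_\theta$. For translations, take
\begin{align}
\theta=(\lambda,\nu)\,,\quad p_\theta=(\psi-\nu\cdot\phi)/\lambda\,,\quad t=-\beta/\lambda\,.
\end{align}
For dilations, put $\gamma=\beta+y_0\lambda$ and take
\begin{align}
\theta=(\gamma,\nu)\,,\quad p_\theta=y_0+\psi-\nu\cdot\phi-\gamma\,,\quad t=-\log\lambda\,.
\end{align}
Regarding $\lambda,\beta,\nu$ as functions of $(\theta,t)$, define $L_{\theta,i}=u\circ\tau_{t_i}\circ p_\theta$ and
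\begin{align}\label{eq:G}
G(\theta,z)=\inf_{t\in\R}\Big\{g^*(\nu)+\beta+\eta\lambda+\lambda c_0(t)+\lambda\sum_{i=1}^rc_i(t)z_i\Big\}\,.
\end{align}

\begin{proposition}\label{prop:upper}
Suppose $r(f)<\infty$. Under the assumptions of Theorem \ref{thm:dual},
\begin{align}\label{eq:reduced}
V(P)=\inf_\theta G(\theta,E_P[L_\theta])\,,
\end{align}
where $\theta$ ranges over the values for which $p_\theta\in I$ $P$-a.s.\ and $L_\theta$ is $P$-integrable. For (MV) and (GEN), this gives a $(k+1,r(f))$-formula with convex objective on every convex body.
\end{proposition}
\begin{proof}
For such $\theta$, \req{eq:addition} gives
\begin{align}\label{eq:partial}
G(\theta,E_P[L_\theta])=\inf_tJ(\xi(\theta,t),P)\geq V(P)\,.
\end{align}
Conversely, let $J(\xi,P)<\infty$. Then $q_\xi\leq y_\infty$ a.s. Increasing $\beta$ by $\epsilon>0$ increases $J$ by at most $\epsilon$, so we may assume $q_\xi\in I$ a.s.

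There is a half-line of $t$ on which $u\circ\tau_t\leq\max\{u,c\}$ for a constant $c$. Indeed, take $t\geq0$ for dilations about $y_\infty$, and $t\leq0$ in the other cases. Together with $u(y)\geq y$ and $q_\xi^-\in L^1(P)$, this shows that $u\circ\tau_t\circ q_\xi\in L^1(P)$ for these $t$. The $c_i$ are analytic, so these functions $u\circ\tau_t$ and the constants span $\mathcal W$. Hence $L_\theta$ is integrable, and \eqref{eq:reduced} follows from Theorem \ref{thm:dual}.

On a convex body $K$, take $\Theta=\{\theta:p_\theta(K)\subset I\}$. The map $L$ is locally Lipschitz because $u\in C^1(I)$, and by \eqref{eq:partial} the minimum is attained for regular $P$. The set $\Theta$ is the image of the convex set $\{\xi:q_\xi(K)\subset I\}$ under the linear map $\xi\mapsto\theta$. Minimizing $J$ over the fibers of this map preserves convexity.
\qed
\end{proof}

\subsection{Rank One: Relative Entropy and $\alpha$-Divergences}

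The next calculation is a variant of the classical characterization of power means by homogeneity \cite[Theorem 84]{HLP}. With Theorem \ref{thm:main}, it shows that relative entropy and the $\alpha$-divergences (the Cressie--Read family) are the only strictly convex $f$-divergences for which a variable can be saved while using one expectation.

\begin{proposition}
We have $r(f)=1$ if and only if $(a,b)=(0,\infty)$ and $f''(t)=ct^{\alpha-2}$ for some $c>0$ and $\alpha\in\R$.
\end{proposition}
\begin{proof}
The rank is one exactly when $u\circ\tau_t=c_0(t)+e^{\mu t}u$ for some real $\mu$ and some affine flow preserving $I$. Equivalently, $u'\circ\tau_t=e^{\sigma t}u'$ for some real $\sigma$. The function $u'$ is continuous, nonnegative, nondecreasing and nonconstant. The solutions are therefore, with $B>0$,
\begin{align}
&u'(y)=Be^{\sigma y}\ \text{ or }\ u'(y)=B((y-y_0)^+)^\sigma\,,&&\sigma>0\,,\ I=\R\,,\\
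&u'(y)=B(y_0-y)^\sigma\,,&&\sigma<0\,,\ I=(-\infty,y_0)\,.\notag
\end{align}
In each case $(a,b)=(0,\infty)$ by \eqref{eq:legendre}. Inverting $u'$ gives exactly the stated functions $f$, with $\alpha=1$ in the first case and $\alpha=1+1/\sigma$ in the other two.
\qed
\end{proof}

\subsection{Higher Rank: $\chi^\alpha$-Divergences}

Let $f(t)=|t-1|^\alpha$ on $(0,\infty)$, with $\alpha>1$, and put $n=1/(\alpha-1)$. Then $I=\R$ and
\begin{align}
u'(y)=\big(1+\sgn(y)|y/\alpha|^n\big)^+\,.
\end{align}
This function is not analytic at $-\alpha$, so only the dilations about $-\alpha$ can have a finite-dimensional span. Unless $n$ is an odd integer, it also fails to be analytic at $0$, and $r(f)=\infty$ by Proposition \ref{prop:finite}. If $n$ is an odd integer, then with $w=(1+y/\alpha)^+$ we have
\begin{align}
u(y)=-1+\alpha\sum_{j=1}^n\binom nj\frac{(-1)^{n-j}}{j+1}w^{j+1}\,.
\end{align}
All $n$ coefficients are nonzero, so $r(f)=n$.

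For example, let $\alpha=4/3$ and let $\rho,\phi$ be bounded. Then \req{eq:reduced} reads
\begin{align}
&\sup_{Q:D_f(Q,P)\leq\eta}\{E_Q[\rho]+\Var_Q[\phi]\}\\
=&\inf_{\gamma,\nu\in\R}\left\{\frac{\nu^2}{4}+\gamma+\inf_{\lambda>0}\left\{\Big(\eta+\frac13\Big)\lambda+\frac{9M_2}{8\lambda}-\frac{9M_3}{16\lambda^2}+\frac{27M_4}{256\lambda^3}\right\}\right\}\,,\notag
\end{align}
where $M_j=E_P[((\rho+\phi^2-\nu\phi-\gamma)^+)^j]$. By Theorem \ref{thm:main}, no two-variable formula can make do with two expectations.

\subsection{Infinite Rank: Three Symmetric Divergences}

For the Jensen--Shannon divergence, $I=(-\infty,\log2)$ and $u'(y)=e^y/(2-e^y)$. If the rank were finite, Proposition \ref{prop:finite} would extend $u'$ holomorphically to $\CC\setminus[\log2,\infty)$. However, $u'$ has a pole at $\log2+2\pi i$.

For the triangular divergence, $I=(-\infty,1)$ and $u'(y)=(2(1-y)^{-1/2}-1)^+$. Finite rank would force $y_0=1$ and make $u$ analytic on $I$. This fails at $y=-3$.

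For the Jeffreys divergence, $I=\R$, and $w=u'$ is analytic with $(w+1)w'=w^2$. The monomials $(y-y_0)^j$ are eigenfunctions of a dilation with distinct eigenvalues. Hence an analytic function on $\R$ whose dilates about $y_0$ span a finite-dimensional space is a polynomial, which $u$ is not. Finite rank would thus make $w$ an exponential polynomial, and in particular a nonconstant entire function. The differential equation shows that $w$ omits $-1$, and a comparison of orders of vanishing shows that it omits $0$. This contradicts Picard's theorem.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\mathcal H=\spn\{1,\psi,\phi_1,\dots,\phi_k\}$. This is the space of polynomials of degree at most two in (MV), and the space of affine functions in (GEN). It has dimension $k+2$, and $\xi\mapsto q_\xi$ is a diffeomorphism onto an open subset of it.

Let $P$ be supported in a convex body $K$, let $q_\xi(K)\subset I$, and put $Z=u'(q_\xi)$. Differentiating \eqref{eq:dual} and using \eqref{eq:legendre}, we see that $\xi$ minimizes $J(\cdot,P)$ if and only if
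\begin{align}\label{eq:optimality}
E_P[Z]=1\,,\qquad E_P[f(Z)]=\eta\,,\qquad E_P[Z\phi]\in\partial g^*(\nu)\,.
\end{align}
For the variance these are the conditions in \cite[Section 2.3]{Birrell}. Our first lemma justifies \eqref{eq:W} without differentiating $G$.

\begin{lemma}\label{lemma:envelope}
Suppose:
\begin{enumerate}[label=\roman*.]
\item $P$ is regular on $K$, and $\xi$ minimizes $J(\cdot,P)$ with $q_\xi(K)\subset I$.
\item $\theta$ attains the minimum for $P$ in a $(d,m)$-formula on $K$.
\end{enumerate}
Then $u\circ q_\xi\in W_\theta$ as an element of $L^1(K)$.
\end{lemma}
\begin{proof}
We first show that $\xi$ is the only minimizer. The minimizers form a convex set, so it suffices to consider a minimizer $\xi'$ with $q_{\xi'}(K)\subset I$. Let $Z=u'(q_\xi)$ and $z=E_P[Z\phi]$. The inequality $u(q_{\xi'})\geq Zq_{\xi'}-f(Z)$ and \eqref{eq:optimality} give
\begin{align}
J(\xi',P)\geq g^*(\nu')-\nu'\cdot z+E_P[Z\psi]\geq g^*(\nu)-\nu\cdot z+E_P[Z\psi]=J(\xi,P)\,.
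\end{align}
Equality must hold. By continuity, $q_{\xi'}(x)$ and $q_\xi(x)$ then both belong to $\partial f(Z(x))$ for all $x\in K$.

The function $Z$ is continuous, and it is nonconstant because $\eta>0$. Since $f$ is differentiable outside a countable subset of $(a,b)$, the difference $q_{\xi'}-q_\xi$ vanishes on infinitely many nonempty level sets $\{q_\xi=y\}\cap K^o$. In both instances this forces $q_{\xi'}=q_\xi$, and so $\xi'=\xi$.

Now let $h\in L^\infty(K)$ satisfy $E_P[hw]=0$ for all $w\in W_\theta$, and put $dP_\epsilon=(1+\epsilon h)dP$ for small $|\epsilon|$. On each sufficiently small closed ball about $\xi$, the convex functions $J(\cdot,P_\epsilon)$ converge uniformly to $J(\cdot,P)$, which has a strict minimum at the center. Hence they have global minimizers $\xi_\epsilon\to\xi$, and $P_\epsilon$ is regular. Since $E_{P_\epsilon}[L_\theta]=E_P[L_\theta]$, we obtain
\begin{align}
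V(P)=G(\theta,E_{P_\epsilon}[L_\theta])\geq V(P_\epsilon)&=J(\xi_\epsilon,P)+\epsilon\lambda_\epsilon E_P[h\,u(q_{\xi_\epsilon})]\\
&\geq V(P)+\epsilon\lambda_\epsilon E_P[h\,u(q_{\xi_\epsilon})]\,.\notag
\end{align}
Letting $\epsilon\to0$ from both sides gives $E_P[h\,u(q_\xi)]=0$. The claim follows from the Hahn--Banach theorem.
\qed
\end{proof}

Next we show that the optimal $q_\xi$ fill an open set, and that their ranges can be made to cover any prescribed compact interval $C\subset I$. By \eqref{eq:legendre} and \eqref{eq:etaf}, there are $y_1,y_2,y_3\in I$ with $u'(y_2)=1$ such that $(1,\eta)$ is interior to the triangle with vertices
\begin{align}\label{eq:triangle}
\big(u'(y_i),f(u'(y_i))\big)\,,\qquad i=1,2,3\,.
\end{align}
Choose $y_-<y_+$ in $I$ with $C\cup\{y_1,y_2,y_3\}\subset(y_-,y_+)$. In (MV), put $\bar\nu=\kappa$, $\bar z=\kappa/2$, and
\begin{align}
\bar q(x)=\frac{x^2}{1+\kappa^2}+y_--1\,,\qquad K_0=\{\bar q\leq y_+\}\,.
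\end{align}
In (GEN), choose a point $\bar\nu$ at which $g^*$ is differentiable, and put $\bar z=\nabla g^*(\bar\nu)$ and
\begin{align}
\bar q=\psi-\bar\nu\cdot\phi\,,\qquad K_0=\{y_-\leq\bar q\leq y_+,\ \|\phi-\bar z\|_\infty\leq1\}\,.
\end{align}
In both cases $\bar q=q_{\bar\xi}$ for some $\bar\xi$ with last component $\bar\nu$. Moreover $\bar q(K_0)\subset I$ and $\partial g^*(\bar\nu)=\{\bar z\}$. For each $y\in[y_-,y_+]$, the point $\bar z$ is interior to the convex hull of $\phi(K_0\cap\{\bar q=y\})$.

\begin{lemma}\label{lemma:realize}
There is an open neighborhood $U\subset\mathcal H$ of $\bar q$ such that each $q\in U$ satisfies $q(K_0)\subset I$ and equals $q_\xi$, where $\xi$ minimizes $J(\cdot,P)$ for some regular $P$ on $K_0$.
\end{lemma}
\begin{proof}
Define $F_q=(u'(q),f(u'(q)),u'(q)\phi):K_0\to\R^{k+2}$. We claim that $(1,\eta,\bar z)$ is interior to the convex hull of $F_{\bar q}(K_0)$. Otherwise, a separating hyperplane gives a nonzero $(c_1,c_2,c)\in\R\times\R\times\R^k$ with
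\begin{align}
c_1(u'(\bar q)-1)+c_2(f(u'(\bar q))-\eta)+u'(\bar q)\,c\cdot(\phi-\bar z)\geq0\quad\text{on }K_0\,.
\end{align}
Average this over $\{\bar q=y_i\}$, with weights under which $\phi$ has mean $\bar z$. The last term disappears, and the choice of the triangle \eqref{eq:triangle} forces $c_1=c_2=0$. Restricting to $\{\bar q=y_2\}$ then gives $c=0$, which proves the claim.

As $q=q_\xi\to\bar q$, we have $F_q\to F_{\bar q}$ uniformly, and any choice of $z\in\partial g^*(\nu)$ tends to $\bar z$. So for $q$ near $\bar q$, the point $(1,\eta,z)$ is interior to the convex hull of $F_q(K_0)$. Consider the means $E_P[F_q]$ over all $P$ with density between two positive constants. They form a convex set whose closure contains $F_q(K_0)$, so this set contains $(1,\eta,z)$. The corresponding $P$ satisfies \eqref{eq:optimality}.
\qed
\end{proof}

We can now prove the theorem, using the two lemmas of Appendix \ref{app:spans}.

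\begin{proof}[of Theorem \ref{thm:main}]
\req{eq:dual} is a $(k+2,1)$-formula on any convex body $K$, with $\Theta=\{\xi:q_\xi(K)\subset I\}$. Unused variables and integrands can always be added. Together with Proposition \ref{prop:upper}, this shows that (3) implies (2). Clearly (2) implies (1).

Let $S$ be the set of points of $I$ at which $u$ is not real analytic. Choose a compact interval $C\subset I$ whose interior is nonempty and contains at least $\min\{|S|,2\}$ points of $S$. Construct $\bar q$, $K_0$ and $U$ from $C$ as above. Suppose there is a $(d,m)$-formula on $K_0$ with $d\leq k+1$. We must show that $d=k+1$ and $r(f)\leq m$. By Lemmas \ref{lemma:envelope} and \ref{lemma:realize},
\begin{align}\label{eq:cover}
\text{for every $q\in U$ there is $\theta\in\Theta$ with }u\circ q\in W_\theta\,.
\end{align}

We use analytic coordinates $(s,x')\in[y_-,y_+]\times\Gamma$ on $K_0\cap\{\bar q\geq y_-\}$, with $s=\bar q(x)$. In (MV) take $x'=\sgn x$ and $\Gamma=\{-1,1\}$. In (GEN) take $x'=\phi-\bar z$ and $\Gamma=[-1,1]^k$. By shrinking $U$ we can make every $q\in U$ as close to $s$ in the $C^1$ norm as we wish. In particular, we assume $\partial_sq>0$.

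\medskip\noindent\emph{Step 1: $u$ is piecewise analytic near $C$.}
Fix an open interval $Y$ with $C\subset Y\subset\overline Y\subset(y_-,y_+)$. Shrink $U$ so that each $q(\cdot,x')$ maps $(y_-,y_+)$ onto an interval containing $\overline Y$. Let $O_1=K_0^o\cap\{\bar q>y_-\}$, and let $(\chi_j)$ be a dense sequence in $C_c^\infty(O_1)$. With $L_{\theta,0}=1$, put
\begin{align}\label{eq:tests}
v_j(q)=\int_{O_1}\chi_j\,(u\circ q)\,dx\,,\qquad w_{i,j}(\theta)=\int_{O_1}\chi_jL_{\theta,i}\,dx\,,\quad 0\leq i\leq m\,.
\end{align}
The substitution $y=q(s,x')$ shows that $v_j\in C^\infty(U)$, and the $w_{i,j}$ are locally Lipschitz.

By \eqref{eq:cover} and Lemma \ref{lemma:fiber}, there are $\theta$ and a smooth curve $q_t$ in $U$, with $\dot q_0\neq0$, such that all the distributions $\partial_t^n(u\circ q_t)|_{t=0}$ on $O_1$ belong to $W_\theta|_{O_1}$. They are therefore linearly dependent. The chain rule, which is valid for pullbacks of distributions by submersions \cite[Section 6.1]{Hormander}, turns a dependence into
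\begin{align}
\sum_{j=0}^Nr_j\cdot(u^{(j)}\circ q_0)=0\,,\qquad r_N=\dot q_0^{\,N}\,,
\end{align}
where the $r_j$ are polynomials.

Write this relation in the coordinates $(y,x')$, with $y=q_0(x)\in Y$. In (MV), fix $x'=1$. In (GEN), integrate against a test function of $x'$, chosen so that the leading coefficient does not vanish identically. We obtain a linear differential equation for $u$ on $Y$, with coefficients analytic near $\overline Y$. Its distributional solutions are classical, and hence analytic, away from the zeros of the leading coefficient \cite[Section 3.1]{Hormander}. Thus $S\cap Y$ is finite.

\medskip\noindent\emph{Step 2: a manifold with finite-dimensional span.}
Choose $s_1,s_2\in Y\setminus S$ with $C\subset(s_1,s_2)$, and let $O=K_0^o\cap\{s_1<\bar q<s_2\}$. Shrink $U$ so that, for all $q\in U$ and $x'\in\Gamma$,
\begin{align}
q(s_1,x'),\,q(s_2,x')\in Y\setminus S\,,\qquad C\subset\big(q(s_1,x'),q(s_2,x')\big)\,.
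\end{align}
If $S=\emptyset$, let $\Sigma$ and $\zeta$ be given by Lemma \ref{lemma:rigid}. In that case, for (MV), remove from $U$ the quadratics whose critical value lies in $\Sigma$. What remains is open and nonempty.

Redefine \eqref{eq:tests}, with $O$ in place of $O_1$ and with $(\chi_j)$ the monomials in $x$. These separate the elements of $L^1(O)$. The new functions $v_j$ are analytic on $U$. Indeed, after the substitution $y=q(s,x')$, the integral over $s$ becomes
\begin{align}
\int_{q(s_1,x')}^{q(s_2,x')}u(y)\,\omega_j(y,x',q)\,dy
\end{align}
with $\omega_j$ analytic. Near a given $(x',q)$, split the range at two fixed points close to its endpoints. The middle part integrates a continuous function against an analytic kernel over a fixed compact interval. In the two outer parts $u$ itself is analytic. So the integral is analytic in $(x',q)$, and integration over the compact set $\Gamma$ preserves analyticity in $q$.

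The analytic part of Lemma \ref{lemma:fiber} now gives a connected analytic manifold $M\subset U$ such that
\begin{align}\label{eq:M}
\dim M\geq k+2-d\geq1\,,\qquad \dim\spn\{1,\ u\circ q|_O:q\in M\}\leq m+1\,.
\end{align}

\medskip\noindent\emph{Step 3: $M$ is an arc of an orbit of an affine flow.}
Suppose first that $S\neq\emptyset$, and let $y_0\in S\cap C^o$. The span in \eqref{eq:M} is generated by $1$ and finitely many functions $u\circ q$. By Step 1, all its elements are analytic outside one set $H$, which is finite in (MV) and is a finite union of hyperplanes in (GEN).

For $q\in M$, the function $u\circ q$ is not analytic at any point of $O\cap\{q=y_0\}$, so this set lies in $H$. In (MV) it consists of both roots of $q-y_0$. In (GEN) it is a nonempty relatively open part of a hyperplane. Hence there are only finitely many possibilities for $q-y_0$, up to a scalar factor. Since $M$ is connected and contains no constant function, it lies on a single ray issuing from the constant $y_0$. It is therefore an open arc of an orbit of the dilations about $y_0$.

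The line containing $M$ passes through only one constant function. Hence $S\cap C^o=\{y_0\}$, and $S=\{y_0\}$ by the choice of $C$. In this case we put $\zeta(y)=y-y_0$.

Suppose next that $S=\emptyset$. We claim that $\dot q_0\in\R\,\zeta(q_0)$ for every analytic curve $q_t$ in $M$. In (MV) this is Lemma \ref{lemma:rigid}. In (GEN), fix $x_1\in O$ with $\zeta(q_0(x_1))\neq0$, and apply that lemma on each line through $x_1$ along which $q_0$ is nonconstant. On each such line $\dot q_0=c\,\zeta(q_0)$, with the same constant $c=\dot q_0(x_1)/\zeta(q_0(x_1))$. These lines have dense union, so the claim follows. Thus $M$ is an integral curve of the vector field $q\mapsto\zeta(q)$.

In both cases $\dim M=1$, so $d=k+1$ by \eqref{eq:M}. Moreover, let $\tau$ be the affine flow generated by $\zeta(y)\partial_y$, and fix $q\in M$. Then $\tau_t\circ q\in M$ for $|t|<\epsilon$, for some $\epsilon>0$.

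\medskip\noindent\emph{Step 4: $r(f)\leq m$.}
Since $q(O)\supset C$, \req{eq:M} gives
\begin{align}\label{eq:local}
\dim\spn\{1,\ u\circ\tau_t|_C:|t|<\epsilon\}\leq m+1\,.
\end{align}
Every component of $I\setminus S$ meets $C^o$. Differentiating in $t$ shows that the functions $(\zeta\partial_y)^nu$, $n\geq0$, are linearly dependent on $C^o\setminus S$, and hence on $I\setminus S$ by analyticity. This is a differential equation with polynomial coefficients whose leading coefficient is a power of $\zeta$. If $y_\infty$ were finite with $\zeta(y_\infty)\neq0$, then $u$ would extend analytically across $y_\infty$, contrary to \eqref{eq:steep}. Therefore $\tau$ preserves $I$.

The flow also fixes $S$. So each $u\circ\tau_t$ is continuous on $I$ and analytic on $I\setminus S$, and \eqref{eq:local} remains true with $I$ in place of $C$. Finally, $t\mapsto u(\tau_t(y))$ is analytic on $\R$ for each $y\in I$. A finite linear combination of point evaluations that annihilates $u\circ\tau_t$ for $|t|<\epsilon$ therefore does so for all $t$. It follows that the span does not grow when $t$ ranges over $\R$. Hence $r(f)\leq m$.
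\qed
\end{proof}

\appendix

\section{The Dual Formula}\label{app:dual}

We use the following result of Birrell \cite[Theorem 2]{Birrell}. The case $k=0$ is the formula for expected values \cite{Javid,Shapiro,Duchi}, recalled in \cite[Theorem 3]{Birrell}. It does not require strict convexity.

\begin{theorem}\label{thm:dual}
Let $P$ be a probability measure on a measurable space, let $\eta>0$, and suppose:
\begin{enumerate}[label=\roman*.]
\item $f:(a,b)\to\R$ is convex, $0\leq a<1<b\leq\infty$, and $f(1)=0$.
\item $\psi$ is real valued and measurable, with $\psi^-\in L^1(P)$.
\item Each $\phi_i$ is real valued and in $L^1(P)$. For each $i$ and each sign, there are $c>0$ and $c'\in\R$ with $E_P[f^*(\pm c\phi_i-c')^+]<\infty$.
\item $g:\R^k\to\R$ is convex and $C^1$, and $g(z)/\|z\|$, $\|\nabla g(z)\|$ and $g^*(z)/\|z\|$ tend to $\infty$ as $\|z\|\to\infty$.
\end{enumerate}
Then $J(\cdot,P)$ is convex with values in $(-\infty,\infty]$, and $V(P)=\inf_\xi J(\xi,P)$. In \eqref{eq:primal}, an expectation of the form $\infty-\infty$ is read as $\infty$.
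\end{theorem}

Assumptions (ii) and (iii) hold in (MV) and (GEN) whenever $P$ has compact support. Assumption (iv) makes $g^*$ finite, and hence continuous, on $\R^k$.

\section{Families of Functions with Finite-Dimensional Span}\label{app:spans}

The first lemma is the dimension count used in Steps 1 and 2. Its proof adapts a Jacobian-minor device from desingularization arguments for rings of smooth functions; compare \cite[Section 4]{Wilkie}.

\begin{lemma}\label{lemma:fiber}
Let $U\subset\R^N$ be open and nonempty, let $\Theta\subset\R^d$ with $d<N$, and suppose:
\begin{enumerate}[label=\roman*.]
\item $v:U\to\R^{\mathbb N}$ has $C^\infty$ components.
\item $w_0,\dots,w_m:\Theta\to\R^{\mathbb N}$ have locally Lipschitz components.
\item For every $q\in U$ there is $\theta\in\Theta$ with $v(q)\in E_\theta\equiv\spn\{w_0(\theta),\dots,w_m(\theta)\}$.
\end{enumerate}
Then there are $\theta\in\Theta$, a connected submanifold $M\subset U$ with $\dim M\geq N-d$, and $q_*\in M$, such that $\partial_t^nv(q_t)|_{t=0}\in E_\theta$ for all $n\geq0$ and all smooth curves $q_t$ in $M$ with $q_0=q_*$. If the components of $v$ are analytic, then $M$ is analytic and $v(M)\subset E_\theta$.
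\end{lemma}
\begin{proof}
Let $\mathcal R$ be the ring of functions on $U\times\Theta$ generated by $1$, the components of the $w_i$, and all partial derivatives (including order zero) of the components of $v$. It is countable and closed under differentiation in $q$. Each of its elements is a smooth function of $q$ and of finitely many locally Lipschitz functions of $\theta$.

Fix $F_1,\dots,F_n\in\mathcal R$ with $n>d$. Consider the set of $(q,\theta)$ at which these functions vanish and have linearly independent $q$-gradients. By the implicit function theorem, locally on this set, $n$ coordinates of $q$ are Lipschitz functions of $\theta$ and the other $N-n$ coordinates. Its projection to $U$ is thus covered by countably many Lipschitz images of subsets of $\R^{N-n+d}$, and so has measure zero.

There are countably many such tuples, so we can choose $q_*\in U$ outside all these projections. Choose $\theta$ with $v(q_*)\in E_\theta$, and set
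\begin{align}
\mathcal I=\{F\in\mathcal R:F(q_*,\theta)=0\}\,.
\end{align}
Take $F_1,\dots,F_n\in\mathcal I$ with linearly independent $q$-gradients at $(q_*,\theta)$, with $n$ maximal. The choice of $q_*$ gives $n\leq d$. Order the coordinates $q^1,\dots,q^N$ so that $\Delta=\det(\partial F_i/\partial q^j)_{i,j\leq n}$ is nonzero at $(q_*,\theta)$; if $n=0$, put $\Delta=1$. Let $M$ be a connected neighborhood of $q_*$ in the common zero set of the $F_i(\cdot,\theta)$, on which $\Delta\neq0$. It is a manifold of dimension $N-n$.

For $n<l\leq N$, define
\begin{align}
X_lF=\det\frac{\partial(F_1,\dots,F_n,F)}{\partial(q^1,\dots,q^n,q^l)}\,.
\end{align}
With $\theta$ fixed, these vector fields annihilate each $F_i$, and $X_lq^{l'}=\Delta\,\delta_{ll'}$ for $l'>n$. They therefore form a frame of the tangent bundle of $M$. They map $\mathcal R$ into itself, and by maximality of $n$ they map $\mathcal I$ into itself. So all iterated derivatives of any $F\in\mathcal I$ along this frame vanish at $q_*$. In other words, $F(\cdot,\theta)|_M$ vanishes to infinite order at $q_*$. In the analytic case $M$ is analytic, and $F(\cdot,\theta)$ vanishes on all of $M$.

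Finally, select a basis of $E_\theta$ among the $w_i(\theta)$, and append $v(q)$ as a further column. The maximal minors of the resulting matrix define elements of $\mathcal I$. They are linear in the last column, and they all vanish exactly when that column lies in $E_\theta$. Both conclusions follow.
\qed
\end{proof}

The second lemma shows that, for an analytic function other than a polynomial, a finite-dimensional span forces the argument to move along one particular affine flow.

\begin{lemma}\label{lemma:rigid}
Let $u$ be real analytic, and not a polynomial, on an open interval $I$. There are a finite set $\Sigma\subset\CC$ and a function $\zeta(y)$, equal to $1$ or to $y-y_0$ with $y_0\in\R$, with the following property. Suppose:
\begin{enumerate}[label=\roman*.]
\item $q_t$, $|t|<\epsilon$, is an analytic curve of real polynomials in one variable, all of the same degree $D\in\{1,2\}$, and none having a critical value in $\Sigma$.
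\item On some nonempty open interval, the $q_t$ take values in $I$ and the functions $u\circ q_t$ span a finite-dimensional space.
\end{enumerate}
Then $\dot q_t\in\R\,\zeta(q_t)$ for all $t$.
\end{lemma}
\begin{proof}
If no nonzero linear differential operator with coefficients in $\CC(y)$ annihilates $u$, put $\Sigma=\emptyset$ and $\zeta=1$. Otherwise, let $\mathcal L$ be the monic such operator of least order $n$, and let $\Sigma$ be the set of poles of its coefficients. Call a point of $\Sigma$ a \emph{true singularity} if $\mathcal Lv=0$ does not have $n$ independent solutions holomorphic near that point. If there is a real true singularity, fix one, $y_0$, and put $\zeta(y)=y-y_0$. If not, put $\zeta=1$.

We may assume that the curve is nonconstant. Let $\delta$ be the largest degree of $\dot q_t$. It is attained for a dense set of $t$, and by continuity it suffices to treat such a $t$. Write $q=q_t$ and $p=\dot q_t$. All $t$-derivatives of $q_t$ of positive order have degree at most $\delta$. The $t$-derivatives of $u\circ q_t$ are linearly dependent, so the chain rule gives $N\geq1$ and polynomials $r_j$ with
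\begin{align}\label{eq:relation}
\sum_{j=0}^Nr_j(x)\,u^{(j)}(q(x))=0\,,\qquad r_N=p^N\,,\qquad\deg r_j\leq j\delta\,.
\end{align}
The $\CC(x)$-span of the functions $u^{(j)}\circ q$, $j<N$, is therefore stable under $q'(x)^{-1}\partial_x$. It has finite dimension over $\CC(q)$, so we are in the case where $\mathcal L$ exists.

\medskip\noindent\emph{Extension to all solutions.}
We claim that \eqref{eq:relation} holds with $u$ replaced by any local solution $v$ of $\mathcal Lv=0$, and for all complex $x$ with $q(x)$ in the domain of $v$. By minimality, every operator over $\CC(y)$ that annihilates $u$ is a left multiple of $\mathcal L$. This proves the claim if $D=1$.

If $D=2$, translate $x$ so that $q=y_1+cx^2$, and write $r_j(x)=a_j(q)+xb_j(q)$ with polynomials $a_j,b_j$. By \eqref{eq:relation}, the functions $A=\sum_ja_ju^{(j)}$ and $B=\sum_jb_ju^{(j)}$ satisfy
\begin{align}
cA(y)^2=(y-y_1)B(y)^2\,.
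\end{align}
Continue $u$ along a path in $\CC\setminus\Sigma$ to the critical value $y_1\notin\Sigma$. Unless $A=B=0$, the two sides vanish there to orders of different parity. Thus $\sum_ja_j\partial^j$ and $\sum_jb_j\partial^j$ both annihilate $u$ and are left multiples of $\mathcal L$. This proves the claim.

\medskip\noindent\emph{Case a: there is a true singularity $y_*$.}
The $D$ roots of $q-y_*$ are simple, because $y_*\in\Sigma$. Suppose $p$ is nonzero at one of them. Substituting the local inverse of $q$ at that root turns \eqref{eq:relation} into a differential equation that is nonsingular at $y_*$. Every local solution of $\mathcal Lv=0$ near $y_*$ satisfies it, and so extends holomorphically across $y_*$. This is a contradiction.

Hence $p=c'(q-y_*)$ for a constant $c'\neq0$. Since $p$ and $q$ are real, so are $c'$ and $y_*$. We may then take $y_*=y_0$, which gives $p\in\R\,\zeta(q)$.

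\medskip\noindent\emph{Case b: there is no true singularity.}
Here $\zeta=1$, so we must show that $\delta=0$. Suppose $\delta\geq1$. By the degree of a rational function we mean that of its numerator minus that of its denominator, with $\deg0=-\infty$. For $l\geq N$ and every local solution $v$, we have
\begin{align}\label{eq:decay}
v^{(l)}(q(x))=\sum_{j<N}c_{l,j}(x)\,v^{(j)}(q(x))\,,\qquad\deg c_{l,j}\leq j-l\,,
\end{align}
with rational functions $c_{l,j}$ that do not depend on $v$. For $l=N$ this is \eqref{eq:relation}. The induction step is
\begin{align}
c_{l+1,j}=c_{l,j}'/q'+c_{l,j-1}+c_{l,N-1}c_{N,j}\,,\qquad c_{l,-1}=0\,.
\end{align}

On the other hand, division by $\mathcal L$ gives rational functions $R_{l,i}(y)$ with $v^{(l)}=\sum_{i<n}R_{l,i}v^{(i)}$ for all solutions $v$. The Wronskian of a basis of solutions is not identically zero, so we can compare coefficients with \eqref{eq:decay}:
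\begin{align}
R_{l,i}(q(x))=\sum_{j<N}c_{l,j}(x)\,R_{j,i}(q(x))\,.
\end{align}
Hence $\deg R_{l,i}\to-\infty$ as $l\to\infty$.

Near every point of $\CC$ there is a holomorphic basis of solutions. By Cramer's rule, the order of a pole of $R_{l,i}$ at that point is at most the order of vanishing of the Wronskian of this basis. That order is zero outside $\Sigma$. So the number of finite poles of $R_{l,i}$, counted with multiplicity, is bounded independently of $l$, and the degrees of the nonzero $R_{l,i}$ are bounded below. It follows that $R_{l,i}=0$ for all $i$ and all large $l$. Then $u^{(l)}=0$, contrary to the assumption that $u$ is not a polynomial.
\qed
\end{proof}

\end{document}
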